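\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}

\title{Certified Robustness in Every Norm:\\ Either Gaussian Smoothing Is Near-Optimal\\ or Certification Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing makes any classifier certifiable, but it certifies a much smaller radius than the classifier may withstand. Many methods try to close this gap with noise tailored to the attack, richer certificates or special architectures. We determine how much they can gain in the worst case, for every pair of efficiently computable norms on $\R^d$. If a classifier is robust on the unit ball $K$ of one norm, a correlated Gaussian certifies a radius of order $1/\Gamma(K,B)$ in the norm with unit ball $B$, where $\Gamma$ is an explicit Gaussian mean. We prove a dichotomy. If $\NP\subseteq\Ppoly$, certification loses almost nothing. Otherwise, for every $K$, $B$ and $\varepsilon>0$, there are tasks with a small, perfectly robust classifier on which no polynomial-size certified defense, however trained, noticeably beats a constant prediction at radius $d^{\varepsilon}/\Gamma(K,B)$. Hence a general polynomial improvement on Gaussian smoothing in one norm would make certification free in all norms. For black-box methods no assumption is needed: additive noise is optimal up to a factor of $3$, and Gaussian noise is optimal up to logarithmic factors.
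\end{abstract}

\section{Introduction}

Randomized smoothing \cite{lecuyer,cohen} certifies a classifier by averaging its predictions over noise. It needs no knowledge of the network, and it pays for this generality. A base classifier that withstands every perturbation of size $1$ is only guaranteed a certificate, in the same norm, whose radius is a negative power of the dimension $d$. Zhang, Ye, Gong, Zhu and Liu \cite{zhang} proposed to reduce the loss by casting certification as an optimization over functions and designing non-Gaussian noise for each attack set. They obtained moderate gains. They left open how to do better for other attacks, how to exploit more information about the classifier, and how to certify $\ell_\infty$ robustness at the scale of ImageNet.

These problems are cases of one question: \emph{for a given threat model, what is the largest radius that an efficient method can always certify?} The known impossibility results for smoothing \cite{yang,blum,kumar} do not answer it, because they concern certificates computed from label probabilities. Hardness results for verification \cite{katz,weng} do not answer it either. They concern a given network, whereas a defender may train another one that is easier to verify.

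\textbf{Our Contributions}\space\space
We answer the question for all efficiently computable norms, up to a factor $d^\varepsilon$. Let $K$ be the unit ball of the perturbations that some small classifier tolerates, and let $B$ be the unit ball of the attack. Let $G$ be a standard Gaussian vector and $B_2$ the Euclidean unit ball, and define
\begin{equation}\label{eq:gamma}
\Gamma(K,B)=\min\big\{\E\|TG\|_K:\ T\in\R^{d\times d},\ B\subseteq TB_2\big\}.
\end{equation}
Gaussian smoothing certifies radius $1/(20\Gamma)$. Theorem~\ref{thm:main} shows that no polynomial-size defense can always certify radius $d^\varepsilon/\Gamma$ unless $\NP\subseteq\Ppoly$, in which case certification is essentially lossless. The hypothesis of the lower bound is therefore the weakest possible. The bound is a property of the data distribution, so it covers every architecture and verifier and allows unlimited training time. A parallel dichotomy holds for certificates that only have to be easy to check. For black-box methods, Theorem~\ref{thm:bb} gives sharper and unconditional bounds. It also shows that the additive noise studied in \cite{zhang} can replace any adaptive query strategy.

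\section{Related Works}

\textbf{Certified Defenses}\space\space
Convex relaxations \cite{wong} and Lipschitz architectures \cite{anil} certify networks that were trained for the purpose. With no size limit, such networks can be universal approximators \cite{baader}. Verifying a given network is $\NP$-hard, even approximately \cite{katz,weng}. The works \cite{bubeck,dnv} construct tasks on which robust classifiers are hard to learn or to compute. In our tasks a robust classifier is easy to compute, and only certification is hard.

\textbf{Randomized Smoothing}\space\space
The tight Gaussian certificate is due to \cite{cohen}. Other noise distributions and attack sets are treated in \cite{zhang,yang,wass}. The closest impossibility result is that of Yang et al.\ \cite{yang}, who use cotype to limit smoothing schemes for general norms; see also \cite{blum,kumar}. Later methods seek to avoid these limits through derivatives \cite{mohapatra}, several noise distributions \cite{dsrs,ettedgui} or adaptive steps \cite{ars}. Oracle lower bounds related to Theorem~\ref{thm:bb} appear in \cite{gluch} for $\ell_2$ robustness and in \cite{awasthi} for local Lipschitz filters.

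\textbf{Origins of the Techniques}\space\space
Quantities of the form (\ref{eq:gamma}) occur in discrepancy theory \cite{dntt} and differential privacy \cite{nikolov}. Our geometric step follows Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{dntt}, who compare such a quantity with a volume bound, and it ends with a shattering argument in the manner of Elton \cite{elton}. Our computational step relies on the recent theorem of Hair and Sahai \cite{hair} on the minimum distance of linear codes. It also borrows minimax arguments for circuits \cite{lipton,impagliazzo}, hidden light codewords \cite{alekhnovich}, and the two-keys-per-bit device of Lamport \cite{lamport}. Data that carry their own error correction and authentication appear in \cite{dnv,garg}. We use hypercontractivity as in \cite{bogdanov}.

\section{Certification as Optimization over Certifiers}

\subsection{Background}

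Throughout, $K$ and $B$ are the unit balls of norms $\|\cdot\|_K$ and $\|\cdot\|_B$ on $\R^d$, and $K^\circ$ is the dual unit ball. We write $\Gamma=\Gamma(K,B)$ and $\ell=1+\ln d$. The letters $c,C$ denote positive absolute constants.

\paragraph{Tasks and Classifiers}
A \emph{task} of precision $L$ is a distribution of pairs $(x,y)$ in $\X\times\{0,1\}$, where $\X=2^{-L}\mathbb Z^d\cap[-2^L,2^L]^d$. It is \emph{balanced} if the two labels are equally likely. The \emph{robust accuracy} of $f:\R^d\to\{0,1\}$ is the probability that $f\equiv y$ on $x+K$. Size always means Boolean circuit size. A circuit acts on $\R^d$ by first clipping its input and rounding it down to a dyadic grid.

We consider sequences $(K_d,B_d)$, where $d$ ranges over an infinite set in which each element is at most a fixed polynomial in the previous one. The sequence is \emph{tractable} if both norms are within a factor $2^{\poly(d)}$ of the Euclidean norm, and circuits of size $\poly(d,L)$ evaluate $\|\cdot\|_{K_d}$ on $L$-bit inputs to within $2^{-L}$. We usually omit the index $d$.

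\paragraph{Certifiers}
A \emph{certifier} returns a label or abstains. Let $h_y(x)$ be the probability that it returns $y$ on input $x$. We call it \emph{$(r,\alpha)$-sound} if
\begin{equation}\label{eq:sound}
h_0(x)+h_1(x')\le 1+\alpha\qquad\text{for all }x,x'\in\X\text{ with }\|x-x'\|_B\le r.
\end{equation}
Its \emph{certified accuracy} is $\E\,h_y(x)$.

Every certified defense in the usual sense satisfies (\ref{eq:sound}). Such a defense has a classifier $g$, and it returns $y$ with probability at most $\alpha$ unless $g\equiv y$ on $x+rB$. The sets $x+rB$ and $x'+rB$ meet, so one of the two terms in (\ref{eq:sound}) is at most $\alpha$. The classifier $g$ need not be related to $f$. The size of a certifier is the size of a randomized circuit that computes it, with all weights hardwired. The cost of training is not counted.

A \emph{proof-based} certifier is a deterministic circuit that reads $x$, $y$ and a proof string. We set $h_y(x)=1$ if it accepts some proof, and $h_y(x)=0$ otherwise. The cost of finding the proof is not counted.

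\subsection{A Dichotomy for Certified Defenses}

Let $r^*=\max\{r:rB\subseteq K\}$. This is the radius of robustness against $B$ that robustness on $K$ implies.

\begin{theorem}\label{thm:main}
Let $(K,B)$ be a tractable sequence.

I) \textbf{(Gaussian smoothing)} For every task of precision $L$ and every classifier $f$ of size $s$, there is a deterministic $(1/(20\Gamma),0)$-sound certifier of size $\poly(s,d,L)$ whose certified accuracy is at least the robust accuracy of $f$.

II) \textbf{(Free certification)} If $\NP\subseteq\Ppoly$, then I) also holds with radius $0.99\,r^*$.

III) \textbf{(Optimality)} If $\NP\not\subseteq\Ppoly$, then for every $\varepsilon>0$ there are balanced tasks of precision $\poly(d)$ such that:
\begin{itemize}
\item some classifiers of size $\poly(d)$ have robust accuracy $1$;
\item for every $\alpha\in[0,1)$, every sequence of polynomial-size $(d^\varepsilon/\Gamma,\alpha)$-sound certifiers has certified accuracy at most $\frac{1+\alpha}{2}+\frac1d$ for infinitely many $d$.
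\end{itemize}

IV) \textbf{(Short proofs)} Parts II) and III) hold for proof-based certifiers when the inclusion $\NP\subseteq\Ppoly$ is replaced by $\coNP\subseteq\NPpoly$.
\end{theorem}

\paragraph{Remark}
Parts I) and II) are simple, and I) is the certificate of \cite{cohen} after a change of variables. The substance lies in the lower bounds. A constant prediction already has certified accuracy $1/2$. When $K=B$ we have $r^*=1$, while $c\sqrt d\le\Gamma\le d$. So the two sides of the dichotomy are polynomially far apart for every norm.

The proof is in Appendix~\ref{app:main}. Combining II) and III) gives a statement with no complexity assumption.

\begin{corollary}
Suppose that for one tractable sequence and one $\varepsilon>0$, every sequence of tasks of polynomial precision with perfectly robust classifiers of polynomial size has polynomial-size $(d^\varepsilon/\Gamma,0.1)$-sound certifiers of certified accuracy at least $0.6$ for all large $d$. Then, for every tractable sequence, all such tasks have polynomial-size $(0.99\,r^*,0)$-sound certifiers of certified accuracy $1$.
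\end{corollary}

\subsection{Black-box Certifiers}

A \emph{black-box certifier with $Q$ queries and radius $r$} is a measurable randomized algorithm of the following kind. Given $x\in\R^d$, it evaluates a Borel function $f:\R^d\to\{0,1\}$ at no more than $Q$ adaptively chosen points, and then returns a label or abstains. For every $f$ it is $(r,1/2)$-sound on all of $\R^d$. Whenever $f\equiv y$ on $x+K$, it returns $y$ with probability at least $0.9$. Its running time is unrestricted.

As in \cite{zhang}, let $\pi_\delta$ denote the translate of a distribution $\pi_0$ by $\delta$. Let $\D_\F(\mu\,\|\,\nu)=\sup_{\phi\in\F}(\int\phi\,d\mu-\int\phi\,d\nu)$, and let $\F_{[0,1]}$ be the class of all Borel functions with values in $[0,1]$.

\begin{theorem}\label{thm:bb}
Let $K$ and $B$ be arbitrary, and suppose that a black-box certifier with $Q$ queries and radius $r$ exists.

I) \textbf{(Additive noise suffices)} There is a distribution $\pi_0$ on $K$ such that
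\[
\D_{\F_{[0,1]}}(\pi_0\,\|\,\pi_\delta)\le1-\frac1{10Q}\qquad\text{whenever }\|\delta\|_B\le r/3.
\]
Evaluating $f$ at $20Q$ independent samples of $x+Z$, $Z\sim\pi_0$, and returning the label if it is unanimous, is a black-box certifier of radius $r/3$.

II) \textbf{(Gaussian noise nearly suffices)} We have $r\le C\,\ell^{5/2}\ln(10Q)/\Gamma$.
\end{theorem}

In particular, this limits what any design of noise can achieve with the certificate of \cite{zhang}.

\begin{corollary}\label{cor:noise}
Let $\pi_0$ be any distribution with $\pi_0(K)\ge0.95$. Suppose that the bound of \cite[Theorem 1]{zhang} certifies radius $r$ at label probability $0.9$, that is,
\[
\sup_{\lambda\ge0}\Big\{0.9\,\lambda-\sup_{\|\delta\|_B\le r}\D_{\F_{[0,1]}}(\lambda\pi_0\,\|\,\pi_\delta)\Big\}>\frac12 .
\]
Then $r\le C\ell^{5/2}/\Gamma$. Under the same conditions a Gaussian attains $r=1/(20\Gamma)$.
\end{corollary}

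Both statements are proved in Appendix~\ref{app:bb}.

\section{Constructing Hard Tasks}

\subsection{From Arbitrary Norms to the Hamming Cube}

The lower bounds use a large Hamming cube whose edges are cheap for the attacker, but whose distant vertices are far apart in $\|\cdot\|_K$. Define
\[
\Lambda=\Lambda(K,B)=\sup\Big\{tN:\ v_1,\dots,v_N\in B,\ \ \Big\|\sum_ia_iv_i\Big\|_K\ge t\|a\|_1\ \text{ for all }a\in\R^N\Big\}.
\]
When $t>0$ the vectors are linearly independent, so $N\le d$. The next theorem says that such a cube exists whenever Gaussian noise is expensive.

\begin{theorem}\label{thm:geo}
For all $K$ and $B$, we have $\Gamma\le C\ell^{5/2}\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:geo}. The reverse bound $\Lambda\le C\Gamma$ is obtained in Appendix~\ref{app:bb}.

\subsection{Hamming Region Certification}\label{sec:cube}

Couplings of the two classes limit robust accuracy \cite{bhagoji,pydi}. For certified accuracy it is enough to couple distributions that \emph{look like} the two classes, because (\ref{eq:sound}) must also hold away from the data.

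\begin{proposition}\label{prop:dual}
Let $X_y$ have the law of $x$ given the label $y$ in a balanced task. Let $\tilde X_0,\tilde X_1\in\X$ be random points with $\|\tilde X_0-\tilde X_1\|_B\le r$. Every $(r,\alpha)$-sound certifier with $h_0,h_1\in\F$ has certified accuracy at most
\[
\frac{1+\alpha}2+\max_{y}\D_\F(X_y\,\|\,\tilde X_y).
\]
\end{proposition}

\begin{proof}
The accuracy is $\frac12\sum_y\E h_y(X_y)$, and $\frac12\sum_y\E h_y(\tilde X_y)\le\frac{1+\alpha}2$ by (\ref{eq:sound}).
\end{proof}

We will make the discrepancy small when $\F$ consists of small circuits. The source of hardness is the following result.

\begin{fact}[Hair and Sahai \cite{hair}]\label{fact:hs}
Fix $\beta\in(0,1)$. Given a binary linear code of block length $m$ and an integer $k\ge1$, it is $\NP$-hard under deterministic many-one reductions to distinguish minimum distance at most $k$ from minimum distance greater than $m^{1-\beta}k$.
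\end{fact}

Fix $\beta\in(0,1/5)$. A \emph{lock} of length $m\ge2$ is a pair $I=(\Code,i)$, where $\Code\subseteq\mathbb F_2^m$ is the row space of a given $m\times m$ matrix and $i\in[m]$. A \emph{key} for $I$ is a word $w\in\Code$ with $w_i=1$ and weight at most $m^\beta$. The lock is \emph{open} if it has a key. It is \emph{closed} if every nonzero word of $\Code$ has weight greater than $m^{1-\beta}$. Keys can be checked in polynomial time, and closed locks have none. Let $\chi(m)$ be the least size of a circuit that accepts all closed locks of length $m$ and rejects all open ones.

\begin{theorem}\label{thm:cube}
I) If $\chi$ is polynomially bounded, then $\NP\subseteq\Ppoly$.

II) For every $N\ge N_0(\beta)$ and $\eta\in(0,1)$ there are random strings $U_0,U_1,\tilde U_0,\tilde U_1\in\{0,1\}^N$ such that:
\begin{enumerate}
\item[(a)] a circuit of size $\poly(N)$ outputs $y$ on every string within Hamming distance $N^{1-5\beta}$ of the support of $U_y$, for $y=0,1$;
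\item[(b)] $\tilde U_0$ and $\tilde U_1$ always differ in at most $N^{2\beta}$ positions;
\item[(c)] if a circuit $\phi$ of size $s$ has $\E\phi(U_y)-\E\phi(\tilde U_y)>\eta$ for some $y$, then $\chi(m)\le\poly(s,N,1/\eta)$ for all $m\le N^\beta$.
\end{enumerate}

III) The same holds if $\phi$ and the circuits defining $\chi$ are nondeterministic, with the conclusion $\coNP\subseteq\NPpoly$ in I).
\end{theorem}

The idea is as follows. The label is one coordinate of a hidden word, which lies in a known coset of a linear code. Each coordinate of the word has two locks, one open and one closed, and the data point reveals that coordinate by showing a key. An attacker can destroy a key but cannot supply one for the other lock. All errors therefore become erasures, which Gaussian elimination corrects.

In the look-alike distributions every lock is open and the code contains a light word. Exchanging a few keys then reverses the label. A certifier would have to notice that the closed locks have been replaced, and a small circuit cannot do so. Details are in Appendix~\ref{app:cube}.

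\section{Examples}

The theorems reduce the study of a threat model to the computation of $\Gamma$. For symmetric attack sets this is easy.

\begin{proposition}\label{prop:sym}
Suppose that $B\subseteq\rho B_2$ and that some random vector $v\in B$ has $\E vv^\top=(\rho^2/d)I$. Then
\[
\frac{c\,\rho\,d}{\E\|G\|_{K^\circ}}\le\Gamma\le\rho\,\E\|G\|_K .
\]
\end{proposition}

Table~\ref{tab} lists some values, derived in Appendix~\ref{app:ex}. In the first three rows isotropic Gaussian noise attains the listed value. The first row includes the $\ell_\infty$ problem raised in \cite{zhang}: unless $\NP\subseteq\Ppoly$, a substantial improvement there must use more about images than the existence of a small robust classifier.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Tolerated set $K$ & Attack set $B$ & $\Gamma(K,B)$\\
\midrule
$\ell_q$ & $\ell_p$ & $d^{1/q+(1/2-1/p)_+}$\\
Schatten-$q$, $n\times n$ & Schatten-$p$ & $n^{1/2+1/q+(1/2-1/p)_+}$\\
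Largest $\ell_1$ norm of a row, $n\times n$ & same as $K$ & $n^{3/2}$\\
Wasserstein-$1$ on a pixel grid & same as $K$ & $d$\\
\bottomrule
\end{tabular}
\caption{Values of $\Gamma$, up to a factor $O(\sqrt{\log d})$.}\label{tab}
\end{table}

\section{Conclusion}

For every tractable pair of norms, the radius that efficient methods can guarantee is $1/\Gamma(K,B)$ up to a factor $d^\varepsilon$, unless $\NP\subseteq\Ppoly$. Gaussian smoothing attains it. This is a worst-case statement. The hard tasks are artificial, and we do not show that they can be sampled efficiently. The results leave room for constant-factor gains such as those measured in \cite{zhang}, and for larger gains on structured data. We do not determine whether the factor $d^\varepsilon$ can be reduced to the logarithmic factors of Theorem~\ref{thm:bb}.

\section*{Broader Impact}
This work is theoretical. It shows that a model can be robust even though no efficient method certifies any accurate model for the same task. A failure to certify should therefore not be reported as evidence that an attack exists.

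\appendix
\section{Proofs}

The proofs of Theorems~\ref{thm:geo} and~\ref{thm:cube} do not use Theorems~\ref{thm:main} and~\ref{thm:bb}. The minimum in (\ref{eq:gamma}) is attained, because the objective is a norm on matrices and the feasible set is closed. Every feasible $T$ is invertible.

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Proof for I) and II)}

Let $T$ attain (\ref{eq:gamma}). Put $Z=TG/(20\Gamma)$ and $p_y(x)=\Pr[f(x+Z)=y]$. Markov's inequality gives $\Pr[Z\in K]\ge0.95$. Hence $p_y(x)\ge0.95$ whenever $f\equiv y$ on $x+K$. Let $\Phi$ be the standard normal distribution function. The Gaussian bound of \cite{cohen} (see also \cite[Corollary 2]{zhang}) gives
\[
p_y(x+\delta)\ge\Phi\big(\Phi^{-1}(p_y(x))-20\Gamma\|T^{-1}\delta\|_2\big).
\]
We have $\|T^{-1}\delta\|_2\le\|\delta\|_B$ and $\Phi^{-1}(0.9)>1$. So $p_y(x)\ge0.9$ implies $p_y>1/2$ on $x+B/(20\Gamma)$.

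By Hoeffding's inequality and a union bound, some fixed list of $O(dL)$ samples of $Z$ estimates $p_y(x)$ to within $0.02$ for all $x\in\X$. Hardwire this list, and return $y$ when the estimate is at least $0.925$. Only $\poly(s,d,L)$ bits of each sample affect what $f$ reads. This certifier returns $y$ if $p_y(x)\ge0.95$, and only if $p_y(x)\ge0.9$. This proves I).

For II), evaluate $\|\cdot\|_K$ to within $0.005$. Return $y$ if $f(x')=y$ for every $x'\in\X$ whose computed distance from $x$ is at most $0.995$. This condition asserts that a certain circuit of polynomial size is unsatisfiable. It is therefore decided by a circuit of polynomial size if $\NP\subseteq\Ppoly$. It holds when $f\equiv y$ on $x+K$, and it implies that $f\equiv y$ on $\X\cap(x+0.99K)$. This proves II).

\subsubsection{Proof for III) and IV)}

We may assume that $\varepsilon<1$ and that $d$ is large. Put $\beta=\varepsilon/8$. Choose $v_1,\dots,v_N$ and $t$ as in the definition of $\Lambda$, with $tN\ge\Lambda/2$. Tractability gives $2^{-\poly(d)}\le t\le2^{\poly(d)}$. We choose random strings and a scale $\kappa$ according to the size of $N$.
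\begin{itemize}
\item If $N\ge d^\beta$, take the strings of Theorem~\ref{thm:cube} with $\eta=1/d$, and let $\kappa=6/N^{1-5\beta}$.
\item If $N<d^\beta$, take $U_y=\tilde U_y=(y,0,\dots,0)$, and let $\kappa=7$.
\end{itemize}
Let $z_i$ be a dyadic vector with $\poly(d)$ bits that approximates $(2\kappa/t)v_i$ to within $\kappa$ in $\|\cdot\|_K$ and to within $\kappa/t$ in $\|\cdot\|_B$. The map $Aa=\sum_ia_iz_i$ then satisfies
\begin{equation}\label{eq:embed}
\|Aa\|_K\ge\kappa\|a\|_1,\qquad\|Aa\|_B\le\frac{3\kappa}t\|a\|_1 .
\end{equation}
The task draws a uniform label $y$ and sets $x=AU_y$. Choose its precision $L=\poly(d)$ so that $A\{0,1\}^N\subseteq\X$.

\paragraph{A robust classifier}
Let $x'\in Au+K$, with $u$ in the support of $U_y$. The convex function $a\mapsto\|x'-Aa\|_K$ has minimum at most $1$ on $[0,1]^N$. The ellipsoid method approximately minimizes a convex function on a cube in polynomial time, given approximate evaluations \cite[Section 4.3]{gls}. Hence a circuit of polynomial size finds $a$ with $\|x'-Aa\|_K\le2$. The slack also absorbs the rounding of $x'$.

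By (\ref{eq:embed}) we have $\|a-u\|_1\le3/\kappa$. Rounding $a$ to $\{0,1\}^N$ therefore gives a string within Hamming distance $6/\kappa$ of $u$. In the first case, Theorem~\ref{thm:cube}(a) recovers $y$ from this string. In the second case the string equals $u$. So the robust accuracy is $1$.

\paragraph{No small certifier}
Let $\tilde X_y=A\tilde U_y$. By (\ref{eq:embed}) and Theorem~\ref{thm:cube}(b), the distance $\|\tilde X_0-\tilde X_1\|_B$ is at most $18N^{7\beta}/(tN)$ in the first case. It is at most $21N/(tN)$ in the second. In both cases Theorem~\ref{thm:geo} bounds it by
\[
\frac{42\,d^{7\beta}}{\Lambda}\le\frac{C\ell^{5/2}d^{7\beta}}{\Gamma}\le\frac{d^\varepsilon}{\Gamma}.
\]
Suppose that $(d^\varepsilon/\Gamma,\alpha)$-sound certifiers of polynomial size have certified accuracy above $\frac{1+\alpha}2+\frac1d$ for all large $d$. Proposition~\ref{prop:dual} with $\F=\{h_0,h_1\}$ gives $h\in\F$ and $y$ with
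\[
\E h(AU_y)-\E h(A\tilde U_y)>1/d .
\]
This is impossible in the second case. In the first case, fix the random bits of the certifier so that the inequality persists, and apply Theorem~\ref{thm:cube}(c). We obtain $\chi(m)\le\poly(d)$ for all $m\le d^{\beta^2}$. Consecutive dimensions are polynomially related, so $\chi$ is polynomially bounded. Thus $\NP\subseteq\Ppoly$, which proves III).

For IV), suppose first that $\coNP\subseteq\NPpoly$. Then the unsatisfiability condition in the proof of II) has nondeterministic circuits of polynomial size, which form a proof-based certifier. For the lower bound, note that $u\mapsto h_y(Au)$ is computed by a nondeterministic circuit when the certifier is proof-based. The argument above then applies with Theorem~\ref{thm:cube} III). \qed

\subsection{Proof for Theorem~\ref{thm:bb} and Corollary~\ref{cor:noise}}\label{app:bb}

For $x\in\R^d$ we define two measures of mass at most $Q$. Let $\nu_x(S)$ be the expected number of queries in $S\cap(x+3K)$ when the input is $x$ and $f\equiv0$. Let $\nu'_x(S)$ be the expected number of queries in $S\cap(x+K)$ when the input is $x$ and $f=\mathbf 1_{x+K}$.

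\begin{lemma}\label{lem:overlap}
If $\|x-x'\|_B\le r$, then $\|x-x'\|_K\le2$, and $\nu_x(S)+\nu'_{x'}(S^c)\ge0.3$ for every Borel set $S$.
\end{lemma}

\begin{proof}
If $\|x-x'\|_K>2$, then $f=\mathbf 1_{x'+K}$ gives $h_0(x)+h_1(x')\ge1.8$, contrary to soundness. Hence $x'+K\subseteq x+3K$.

Now take $f=\mathbf 1_{S\cap(x'+K)}$. The run at $x$ agrees with the run for the zero function unless the latter queries $S\cap(x'+K)$. So $h_0(x)\ge0.9-\nu_x(S)$. The run at $x'$ agrees with the run for $\mathbf 1_{x'+K}$ unless the latter queries $S^c\cap(x'+K)$. So $h_1(x')\ge0.9-\nu'_{x'}(S^c)$. Finally, $h_0(x)+h_1(x')\le1.5$.
\end{proof}

\subsubsection{Proof for I)}

Let $\Omega$ be a cube so large that $Q\,|(\Omega+\delta)\setminus\Omega|\le0.1\,|\Omega|$ for all $\delta\in rB$. Let $\mu(S)$ and $\mu'(S)$ be the averages of $\nu_x(x+S)$ and $\nu'_x(x+S)$ over $x\in\Omega$. Apply Lemma~\ref{lem:overlap} to the points $x,x+\delta$ and the set $x+S$, and average over $x$. This gives
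\[
\mu(S)+\mu'(S^c-\delta)\ge0.2 .
\]
Let $\pi_0$ be $\mu+\mu'$ divided by its mass, which is at most $2Q$. Then $\pi_0$ is supported in $3K$, and $\pi_0(S)+\pi_\delta(S^c)\ge1/(10Q)$ for all $S$ and all $\delta\in rB$. Scaling the noise by $1/3$ gives the stated discrepancy bound.

For any $f$ and $\|x-x'\|_B\le r/3$, it follows that $\Pr[f(x+Z)=1]+\Pr[f(x'+Z)=0]\ge1/(10Q)$. One of these terms is at least $1/(20Q)$. The unanimity rule thus has $\min(h_0(x),h_1(x'))\le1/e$, so it is sound. It always returns $y$ when $f\equiv y$ on $x+K$. \qed

\subsubsection{Proof for II)}

We use two-function hypercontractivity \cite[Chapter 10]{odonnell}. Let $u\in\{0,1\}^N$ be uniform, and obtain $u'$ by flipping each bit independently with probability $p\le1/2$. For sets $P,P'$ of uniform measures $a,a'$, it states that $\Pr[u\in P,u'\in P']\le(aa')^{1/(2-2p)}$. Since $1/(2-2p)\ge(1+p)/2$, we get
\begin{equation}\label{eq:hyper}
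\Pr[u\in P,\ u'\in P']\le e^{-pN/8}\,\frac{a+a'}2\qquad\text{if }a,a'\le e^{-N/8}.
\end{equation}

Take any $v_1,\dots,v_N$ and $t>0$ as in the definition of $\Lambda$. Put $x_u=\frac{24}{tN}\sum_iu_iv_i$ and $q=8\ln(10Q)$. Suppose that $r\ge48q/(tN)$. Then Lemma~\ref{lem:overlap} applies to $x_u,x_{u'}$ whenever $u$ and $u'$ differ in at most $2q$ positions. Antipodal strings have $\|x_u-x_{u'}\|_K\ge24$, so the lemma forces $N>2q$. Let $p=q/N$.

Let $g_u$ and $g'_u$ be densities of $\nu_{x_u}$ and $\nu'_{x_u}$ with respect to a common finite measure $\omega$. Choose them to vanish outside $x_u+3K$. For fixed $z$, the set of $u$ with $z\in x_u+3K$ has Hamming diameter at most $N/4$. By Hoeffding's inequality its measure is at most $e^{-N/8}$. Apply (\ref{eq:hyper}) to the sets $\{u:g_u(z)>\tau\}$ and $\{u:g'_u(z)>\tau\}$, and integrate over $\tau>0$ and $z$. We obtain
\[
\E\int\min(g_u,g'_{u'})\,d\omega\le Qe^{-q/8}=0.1 .
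\]
On the other hand, $u$ and $u'$ differ in at most $2q$ positions with probability at least $1/2$. In that event, Lemma~\ref{lem:overlap} with $S=\{g'_{u'}>g_u\}$ shows that the integral is at least $0.3$. So its expectation is at least $0.15$, a contradiction. Therefore
\begin{equation}\label{eq:bb}
r\le384\ln(10Q)/\Lambda,
\end{equation}
and Theorem~\ref{thm:geo} gives II). \qed

\paragraph{Remark}
Returning $f(x+TG/(20\Gamma))$, for an optimal $T$, is a black-box certifier with one query and radius $1/(20\Gamma)$. Indeed, the relevant total variation distance is at most $2\Phi(1/2)-1<1/2$. Thus (\ref{eq:bb}) gives $\Lambda\le C\Gamma$.

\subsubsection{Proof for Corollary~\ref{cor:noise}}

The hypothesis implies that a label of probability at least $0.9$ at $x$ has probability above $1/2$ throughout $x+rB$. So if $\|x-x'\|_B\le r$, either label $0$ at $x$ or label $1$ at $x'$ has probability below $0.9$. Draw $Q$ samples and return a label whose frequency is at least $0.925$. For a large absolute constant $Q$, Hoeffding's inequality shows that this is a black-box certifier of radius $r$. Now apply Theorem~\ref{thm:bb} II). The Gaussian claim follows from Appendix~\ref{app:main} and \cite[Corollary 2]{zhang}. \qed

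\subsection{Proof for Theorem~\ref{thm:geo}}\label{app:geo}

We use two classical results.

\begin{fact}[Pisier's inequality {\cite[Chapter 2]{pisier}}]\label{fact:pisier}
For any norm on $\R^d$ and any measurable $\psi:\R^d\to\R^d$ with $\|\psi\|\le1$, the matrix $S=\E[\psi(G)G^\top]$ satisfies $\E\|SG\|\le C\ell$.
\end{fact}

\begin{fact}[Restricted invertibility {\cite[Theorem 2]{ss}}]\label{fact:ri}
Let $\sum_jp_ju_ju_j^\top=I_k$, where $(p_j)$ is a finite probability vector. Then some $m\ge k/8$ of the vectors $u_j$ form the columns of a matrix $U$ with $U^\top U\succeq(k/4)I_m$.
\end{fact}

The cited theorem, with parameter $1/2$, gives $\lfloor k/4\rfloor$ such vectors when the weights are equal. Rational weights follow by repeating vectors. General weights follow by approximating them, renormalizing the vectors and passing to a limit. For $k<4$, take one vector with $\|u_j\|_2^2\ge k$.

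Both $\Gamma$ and $\Lambda$ are unchanged when the same invertible linear map is applied to $K$ and $B$. We may therefore assume that $T=I$ attains (\ref{eq:gamma}). Then $B\subseteq B_2$ and $\E\|G\|_K=\Gamma$. The set $\mathcal V=\{v\in B:\|v\|_2=1\}$ is nonempty, since otherwise $T$ could be shrunk.

\paragraph{The optimality condition}
Let $\psi$ be the gradient of $\|\cdot\|_K$. It exists almost everywhere and takes values in $K^\circ$. Put $W=\E[\psi(G)G^\top]/\Gamma$. For any matrix $H$, as $\tau\downarrow0$,
\begin{align*}
\E\|(I+\tau H)G\|_K&=\Gamma\big(1+\tau\langle W,H\rangle+o(\tau)\big),\\
\max_{v\in B}\|(I+\tau H)^{-1}v\|_2&=1-\tau\min_{v\in\mathcal V}\langle vv^\top,H\rangle+o(\tau).
\end{align*}
The product of the left sides is the objective in (\ref{eq:gamma}) at a feasible multiple of $I+\tau H$, so it is at least $\Gamma$. Hence $\langle W,H\rangle\ge\min_{v\in\mathcal V}\langle vv^\top,H\rangle$ for all $H$. By separation, $W=\sum_jp_jv_jv_j^\top$ is a finite convex combination with $v_j\in\mathcal V$. In particular, $W\succeq0$ and $\operatorname{tr}W=1$. Fact~\ref{fact:pisier} gives
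\begin{equation}\label{eq:W}
\E\|WG\|_{K^\circ}\le C\ell/\Gamma .
\end{equation}

\paragraph{A biorthogonal system}
Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W$. They sum to $1$ and $\sum_{k\le d}1/k\le\ell$, so $w_k\ge1/(k\ell)$ for some $k$. Let $R$ equal $W^{-1/2}$ on the span of the first $k$ eigenvectors and vanish on its orthogonal complement. Then $\|R\|_{\rm op}\le\sqrt{k\ell}$ and $R=WR^3$.

The vectors $u_j=Rv_j$ satisfy the hypothesis of Fact~\ref{fact:ri} in that span. So there is a matrix $V$, with $m\ge k/8$ columns chosen among the $v_j$, such that $U=RV$ has $U^\top U\succeq(k/4)I_m$. Define
\[
M=R^3U(U^\top U)^{-1},\qquad\Theta=WM=RU(U^\top U)^{-1}.
\]
Then $\Theta^\top V=I_m$ and $\|M\|_{\rm op}\le(k\ell)^{3/2}\cdot2/\sqrt k=2k\ell^{3/2}$.

Let $\sigma$ be uniform in $\{\pm1\}^m$, and let $G'$ be a standard Gaussian vector in $\R^m$. The covariance of $MG'$ is at most $\|M\|_{\rm op}^2I$. Two applications of Jensen's inequality, followed by (\ref{eq:W}), give
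\[
b:=\E\|\Theta\sigma\|_{K^\circ}\le\sqrt{\tfrac\pi2}\,\E\|WMG'\|_{K^\circ}\le\sqrt{\tfrac\pi2}\,\|M\|_{\rm op}\,\E\|WG\|_{K^\circ}\le\frac{Ck\ell^{5/2}}\Gamma .
\]

\paragraph{Shattering}
By Markov's inequality, more than half of all sign vectors satisfy $\|\Theta\sigma\|_{K^\circ}\le3b$. Since $\sum_{i<m/2}\binom mi\le2^{m-1}$, the Sauer--Shelah lemma gives a set $J\subseteq[m]$ with $|J|\ge m/2$ on which these vectors realize every sign pattern. Given $a$ supported on $J$, choose such a $\sigma$ that matches the signs of $a$. Then
\[
\|a\|_1=\langle\sigma,a\rangle=\langle\Theta\sigma,Va\rangle\le3b\,\|Va\|_K .
\]
The columns of $V$ lie in $B$. Hence $\Lambda\ge|J|/(3b)\ge k/(48b)\ge c\,\Gamma/\ell^{5/2}$. \qed

\subsection{Proof for Theorem~\ref{thm:cube}}\label{app:cube}

Each step below applies to both deterministic and nondeterministic circuits, which gives III).

\subsubsection{Proof for I)}

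Consider an instance $(\Code,k)$ of the problem in Fact~\ref{fact:hs}. The zero code is handled directly. For a nonzero code with $k>m^\beta$, the large-distance case cannot occur. So assume $k\le m^\beta$. If the distance exceeds $m^{1-\beta}k$, all the locks $(\Code,i)$ are closed. If it is at most $k$, one of them is open. The conjunction of $m$ copies of a circuit of size $\chi(m)$ therefore accepts in the first case and rejects in the second. If $\chi$ is polynomially bounded, composing with the reduction gives circuits of polynomial size for unsatisfiability. \qed

\subsubsection{Proof for II)}

We first turn worst-case hardness into a pair of distributions that look alike.

\begin{lemma}\label{lem:minimax}
For $m\ge2$ and $\gamma\in(0,1)$ there are distributions $\mathsf{Closed}$ and $\mathsf{Open}$, on closed and on open locks of length $m$ respectively, with the following property. If a circuit $\phi$ of size $s$ has $\E_{\mathsf{Closed}}\phi-\E_{\mathsf{Open}}\phi>\gamma$, then $\chi(m)\le Cm^2s/\gamma^2$.
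\end{lemma}

\begin{proof}
Consider the following finite zero-sum game. One player picks a closed lock $I$ and an open lock $I'$. The other picks a circuit $\phi$ of size at most $s$ and receives $\phi(I)-\phi(I')$. The value is $1$ for $s=\chi(m)$. Let $s_0$ be the least size at which the value exceeds $\gamma$.

Take the two marginals of an optimal strategy of the first player at size $s_0-1$. If there are no circuits that small, take any two distributions. Every circuit with advantage above $\gamma$ then has size at least $s_0$.

By the minimax theorem, some distribution over circuits of size at most $s_0$ has a mean $\bar\phi$ with $\bar\phi(I)>\bar\phi(I')+\gamma$ for all closed $I$ and open $I'$. There are at most $2^{2m^2}$ locks. By Hoeffding's inequality, the average of some $O(m^2/\gamma^2)$ of these circuits is within $\gamma/3$ of $\bar\phi$ on all locks. Accepting when sufficiently many of them accept separates closed locks from open ones. This rule is monotone, so it can also be applied to nondeterministic circuits. Hence $\chi(m)\le Cm^2s_0/\gamma^2$.
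\end{proof}

\paragraph{Parameters}
Let $m\in[2,N^\beta]$ maximize $\chi(m)$, and apply Lemma~\ref{lem:minimax} with $\gamma=\eta/N$. Fix a key $w(I)$ for each open lock $I$. Let $n=m^\tau$ be the largest power of $m$ that is at most $N^{1-3\beta}$. Then $n\ge N^{1-4\beta}$, and so $n^{1-\beta}\ge N^{1-5\beta}$.

For a lock $I=(\Code,i)$, let $\hat\Code=\Code^{\otimes\tau}\subseteq\mathbb F_2^n$, and let $\hat\imath$ be the coordinate $(i,\dots,i)$. Minimum distance is multiplicative under tensor products. So if $I$ is closed, every nonzero word of $\hat\Code$ has weight greater than $n^{1-\beta}$. If $I$ is open, the word $\hat w=w(I)^{\otimes\tau}\in\hat\Code$ has weight at most $n^\beta$, and $\hat w_{\hat\imath}=1$.

\paragraph{Construction}
We generate $U_y$ as follows.
\begin{enumerate}
\item Draw $I=(\Code,i)$ and $P_1,\dots,P_n$ independently from $\mathsf{Closed}$.
\item Draw $O_1,\dots,O_n$ independently from $\mathsf{Open}$.
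\item Draw a uniform word in $\mathbb F_2^n$ and overwrite its coordinate $\hat\imath$ with $y$. Call the result $\xi$.
\item For $j\in[n]$, set $I_{j,\xi_j}=O_j$ and $I_{j,1-\xi_j}=P_j$.
\item Form the \emph{header}. It consists of $I$, the pairs $(I_{j,0},I_{j,1})_{j\le n}$, and a canonical representative of the coset $\xi+\hat\Code$, computed by Gaussian elimination.
\item Output an error-correcting encoding of the header, then the blocks $w(O_1),\dots,w(O_n)$, and then zeros up to length $N$.
\end{enumerate}
We generate $\tilde U_y$ in the same way, except that Step 1 draws from $\mathsf{Open}$.

In Step 6 we use a binary code of constant rate that corrects a constant fraction of errors, with polynomial-time encoding and decoding \cite{spielman}. The header has between $n$ and $7nm^2\le7N^{1-\beta}$ bits. The key blocks have $nm\le N^{1-2\beta}$ bits in total. For large $N$ everything fits into $N$ bits, and the header can be recovered from $N^{1-5\beta}=o(n)$ errors.

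\paragraph{Property (a)}
Let at most $N^{1-5\beta}$ bits of $U_y$ be changed. First decode the header. For each $j$, declare $\xi_j=b$ if the received $j$th block is a key for $I_{j,b}$. If it is a key for neither lock, declare $j$ erased. No declared value is wrong, because $I_{j,1-\xi_j}$ is closed. An unchanged block is never erased, so there are at most $n^{1-\beta}$ erasures.

Two words of $\xi+\hat\Code$ that agree outside the erasures differ by a word of $\hat\Code$ of weight at most $n^{1-\beta}$. Since $I$ is closed, they are equal. Solving a linear system therefore recovers $\xi$, and we output $\xi_{\hat\imath}=y$.

\paragraph{Property (b)}
In $\tilde U_y$, the $2n$ locks $I_{j,b}$ are independent samples of $\mathsf{Open}$, and they are independent of $(I,\xi)$. The $j$th block is $w(I_{j,\xi_j})$. Given $I$, the map $\xi\mapsto\xi+\hat w$ carries the uniform distribution on $\{\xi_{\hat\imath}=0\}$ to the uniform distribution on $\{\xi_{\hat\imath}=1\}$, and it preserves the coset.

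We may thus generate $\tilde U_0$ and $\tilde U_1$ from the same locks, using the words $\xi$ and $\xi+\hat w$. Their headers are identical. They differ in at most $n^\beta$ blocks of $m$ bits, hence in at most $N^{2\beta}$ positions.

\paragraph{Property (c)}
Pass from $U_y$ to $\tilde U_y$ by changing the laws of $I,P_1,\dots,P_n$ from $\mathsf{Closed}$ to $\mathsf{Open}$, one at a time. There are $n+1\le N$ changes, so one of them lowers $\E\phi$ by more than $\gamma$. By averaging, we can fix all other locks and the uniform word of Step 3 while keeping this advantage. Hardwire these values together with the keys $w(O_j)$.

The construction never uses a key for $I$ or for any $P_j$. The string is therefore computed from the one remaining lock by a deterministic circuit of size $\poly(N)$. Composing it with $\phi$ and applying Lemma~\ref{lem:minimax} gives
\[
\chi(m)\le Cm^2N^2\eta^{-2}\big(s+\poly(N)\big).
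\]
Since $m$ was chosen to maximize $\chi$, this proves (c). \qed

\subsection{Proof for Proposition~\ref{prop:sym} and Table~\ref{tab}}\label{app:ex}

The choice $T=\rho I$ gives the upper bound. For the lower bound, polar decomposition lets us take an optimal $T$ that is positive definite. From $\E\|T^{-1}v\|_2^2\le1$ we get $\operatorname{tr}T^{-2}\le d/\rho^2$. Convexity then gives $\operatorname{tr}T\ge\rho d$. By the Cauchy--Schwarz inequality and the equivalence of Gaussian moments of a norm,
\[
\rho d\le\E\langle TG,G\rangle\le\big(\E\|TG\|_K^2\big)^{1/2}\big(\E\|G\|_{K^\circ}^2\big)^{1/2}\le C\,\Gamma\,\E\|G\|_{K^\circ}.
\]
This proves the proposition. We now derive the rows of the table.

\paragraph{$\ell_p$ attacks}
Here $\rho=d^{(1/2-1/p)_+}$. Take $v$ to be a random basis vector if $p\le2$, and a random sign vector times $d^{-1/p}$ if $p>2$. Apply $\E\|G\|_q\le C\sqrt\ell\,d^{1/q}$ to $q$ and to its conjugate exponent.

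\paragraph{Schatten attacks}
Here $d=n^2$ and $\rho=n^{(1/2-1/p)_+}$. Take $v$ to be a random matrix unit if $p\le2$, and a Haar orthogonal matrix times $n^{-1/p}$ if $p>2$. Apply $\E\|G\|_{S_q}\le Cn^{1/2+1/q}$ to $q$ and to its conjugate exponent.

\paragraph{Row norms}
Here $\rho=\sqrt n$. Take the rows of $v$ to be independent random signed basis vectors. We have $\E\|G\|_K\le Cn$ and $\E\|G\|_{K^\circ}\le Cn\sqrt\ell$.

\paragraph{General bounds when $K=B$}
Every feasible $T$ has $\|TG\|_K\ge\|G\|_2$, so $\Gamma\ge c\sqrt d$. John's theorem gives $T$ with $B\subseteq TB_2\subseteq\sqrt d\,B$, so $\Gamma\le d$.

\paragraph{Wasserstein attacks}
The space consists of images with zero sum on a grid of $d+1$ pixels with unit spacing. Choose a matching of $\lfloor(d+1)/2\rfloor$ pairs of adjacent pixels, and let $v_i$ move one unit of mass along the $i$th pair. Every unit of mass must travel a distance of at least $1$, so $\|\sum_ia_iv_i\|_K\ge\|a\|_1$. Thus $\Lambda\ge d/2$, and the remark in Appendix~\ref{app:bb} gives $\Gamma\ge cd$. \qed

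\end{document}
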